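# Short Proofs of Global and Local Convergence for the Wächter–Biegler Line Search Filter Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

New proofs are given for the two main theorems of Wächter and Biegler on their line search filter method for a barrier problem with fixed barrier parameter. The algorithm and the conclusions are unchanged. The global theorem assumes smooth data, bounded iterates, uniformly regular step equations and a restoration phase that always succeeds. It states that all limit points are feasible and that one of them is stationary. The local theorem assumes in addition convergence to a regular point satisfying the second order sufficient conditions, a Dennis–Moré type condition, and second order corrections computed from suitable uniformly invertible systems. It states that full steps, corrected if necessary, are eventually taken and that convergence is superlinear. Our global proof does not distinguish between finitely and infinitely many filter updates and needs no packing lemma for filter entries. Our local proof is a one-step induction that uses a single half-plane to separate the corrected trial point from all recent filter entries.

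**Keywords:** nonlinear programming – filter method – line search – barrier method – global convergence – local convergence – second order correction

## 1 Introduction

The filter methods of Fletcher and Leyffer [7] judge a trial point by two numbers, its constraint violation and its objective value, which they compare with those of selected earlier iterates. Convergence was first proved for trust region versions [6, 8]. Wächter and Biegler [16] introduced a line search version and proved two main results about it. The iterates become feasible and have a stationary limit point [16, Theorem 2], and second order corrections prevent the rejection of full steps near a regular solution [16, Theorem 3]. The analysis later appeared in two parts [17, 18]. It still serves as a model, for example in the recent work of Xu and Shames [19].

Both proofs are long. The proof of feasibility separates three patterns of filter updates, quotes a packing lemma from [6], and constructs two interlaced subsequences. Optimality is then proved twice, for finitely and for infinitely many updates. The local proof quotes two theorems on exact penalty functions from [3] and balances three penalty parameters. Its induction treats up to four consecutive iterations as one corrected step.

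Other analyses are available when the acceptance rule is changed. Feasibility is easier to obtain with a slanting filter envelope [2, 8, 11], or with a funnel in place of the filter [12]. Fast local convergence has been shown for a filter based on the Lagrangian [15], for nonmonotone filters [10, 14], and, in a two-step sense, for the line search method of Chin [1]. For the method of [16] itself we know of no earlier proofs that avoid the constructions just described.

In this paper we replace each of those constructions by an extremal choice.

1. For feasibility, we look at iterates whose constraint violation is close to its *limit superior*. They cannot pass a late filter entry on account of their violation, so their objective values must fall.
2. For optimality, we start at an iterate whose violation is *never exceeded later*. It determines a quadrant that is free of the filter. In the absence of a stationary limit point the quadrant stays free, and every further step lowers the objective by a fixed amount.
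3. For local convergence, we start at an iterate that is *at least as close to the solution as its recent predecessors*. There the full or the corrected step is accepted, and the next iterate has the same property.

Several ingredients come from earlier work. Lemma 1 collects routine estimates corresponding to [16, Lemmas 1–3]. Lemma 2(a) and inequality (12) are also in [16]. The idea of an interval of step sizes that backtracking cannot skip appears in [8] and [16, Lemma 10]. The width of our free quadrant is a version of the *filter slack* of Gonzaga, Karas, and Vanti [9], who bound the decrease of the objective in terms of it. Penalty functions are used to prove acceptability to a filter in [15, 16], and our third choice replaces the first entry into a level set used in [16]. Lemmas 4 and 5 are standard facts on second order conditions and Newton steps (cf. [3, 13]). Our contribution is the way these ingredients are combined. All of them are proved below.

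Section 2 states the algorithm. The global theorem is proved in Section 3 and the local theorem in Section 4.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $v^{(i)}$ for the components of a vector $v$, $e$ for the vector of ones, and $X=\operatorname{diag}(x)$. The norm $\|\cdot\|$ that measures infeasibility is arbitrary but fixed. Constants implied by $O(\cdot)$ do not depend on the iteration $k$, and $o(\cdot)$ refers to $k\to\infty$ unless another limit is indicated.

## 2 The Line Search Filter Method for a Barrier Problem

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m<n$, be continuously differentiable, and fix $\mu>0$. The problem is

$$\min_{x>0}\ \varphi(x):=f(x)-\mu\sum_{i=1}^n\ln x^{(i)}\qquad\text{s.t.}\qquad c(x)=0. \tag{1}$$

With $A(x):=\nabla c(x)$, a point $x>0$ is a *KKT point* of (1) if, for some $\lambda\in\mathbb R^m$,

$$X\big(\nabla f(x)+A(x)\lambda\big)=\mu e,\qquad c(x)=0. \tag{2}$$

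Put $\theta(x):=\|c(x)\|$. We abbreviate $\theta(x_k)$, $\varphi(x_k)$ and $A(x_k)$ by $\theta_k$, $\varphi_k$ and $A_k$.

At an iterate $x_k>0$, a symmetric matrix $H_k$ is chosen, and the direction $d_k$ is obtained from

$$\begin{bmatrix}H_k&A_k\\A_k^T&0\end{bmatrix}\begin{pmatrix}d_k\\ \lambda_k^+\end{pmatrix}=-\begin{pmatrix}\nabla\varphi(x_k)\\ c(x_k)\end{pmatrix}. \tag{3}$$

We write $\Delta_k:=-\nabla\varphi(x_k)^Td_k$, so that the model $m_k(\alpha)$ of [16] equals $-\alpha\Delta_k$. The first trial step size is

$$\alpha_k^{\max}:=\max\{\alpha\in(0,1]:x_k+\alpha d_k\ge(1-\tau)x_k\}. \tag{4}$$

A step size $\alpha$ satisfies the *switching condition* if

$$\Delta_k>0\qquad\text{and}\qquad\alpha\,\Delta_k^{s_\varphi}>\delta\,\theta_k^{s_\theta}. \tag{5}$$

The *filter* $\mathcal F_k\subseteq\mathbb R^2$ is a set of forbidden pairs. We say that a point $x$ *passes the test at step size $\alpha$* if $(\theta(x),\varphi(x))\notin\mathcal F_k$ and, in addition,

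$$\varphi(x)\le\varphi_k-\eta\alpha\Delta_k\qquad\text{if (5) holds,} \tag{6}$$

$$\theta(x)\le(1-\gamma_\theta)\theta_k\quad\text{or}\quad\varphi(x)\le\varphi_k-\gamma_\varphi\theta_k\qquad\text{if (5) fails.} \tag{7}$$

The filter grows by quadrants of the form

$$\mathcal G_k:=\{(\theta,\varphi):\theta\ge(1-\gamma_\theta)\theta_k,\ \ \varphi\ge\varphi_k-\gamma_\varphi\theta_k\}. \tag{8}$$

Backtracking is abandoned below the step size

$$\alpha_k^{\min}:=\gamma_\alpha\cdot\begin{cases}\min\{\gamma_\theta,\ \gamma_\varphi\theta_k/\Delta_k,\ \delta\theta_k^{s_\theta}/\Delta_k^{s_\varphi}\}&\text{if }\Delta_k>0,\\ \gamma_\theta&\text{otherwise.}\end{cases} \tag{9}$$

The following is Algorithm I of [16] in condensed form.

**Algorithm I**

*Given:* $x_0>0$; $\theta_{\max}\in(\theta_0,\infty]$; $\gamma_\theta,\gamma_\varphi,\tau\in(0,1)$; $\gamma_\alpha\in(0,1]$; $\delta>0$; $s_\theta>1$; $s_\varphi>2s_\theta$; $\eta\in(0,\frac12)$; $0<\tau_1\le\tau_2<1$.

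Set $\mathcal F_0:=\{(\theta,\varphi):\theta\ge\theta_{\max}\}$. For $k=0,1,2,\dots$:

1. *Termination.* Stop if $x_k$ is a KKT point.
2. *Direction.* If (3) is judged singular or too ill-conditioned, go to Step 5. Otherwise solve it and set $\alpha:=\alpha_k^{\max}$.
3. *Backtracking.* If $\alpha<\alpha_k^{\min}$, go to Step 5. If $x_k+\alpha d_k$ passes the test at step size $\alpha$, take it as $x_{k+1}$, set $\alpha_k:=\alpha$, and go to Step 4. Otherwise replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and repeat Step 3.
4. *Filter update.* If $\alpha_k$ satisfies (5), set $\mathcal F_{k+1}:=\mathcal F_k$. Otherwise set $\mathcal F_{k+1}:=\mathcal F_k\cup\mathcal G_k$. Begin the next iteration.
5. *Restoration.* Find $x_{k+1}>0$ that satisfies one of the inequalities in (7) and has $(\theta_{k+1},\varphi_{k+1})\notin\mathcal F_k$. Set $\mathcal F_{k+1}:=\mathcal F_k\cup\mathcal G_k$.

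**Remark 1** We need only two properties of (9): $\alpha_k^{\min}<1$, and every $\alpha$ satisfying (5) exceeds $\alpha_k^{\min}$.

*Notation.* Let $\mathcal A$ be the set of iterations in which $\mathcal G_k$ is added to the filter. Let $\mathcal R_{\rm inc}\subseteq\mathcal A$ be the set of those in which Step 5 is entered from Step 2. We also use the open quadrants

$$Q(a,b):=\{(\theta,\varphi):\theta<a,\ \varphi<b\}.$$

## 3 Global Convergence

### 3.1 Assumptions and Preliminary Results

Define the scaled quantities

$$\tilde d_k:=X_k^{-1}d_k,\qquad \tilde A_k:=X_kA_k,\qquad \tilde H_k:=X_kH_kX_k,\qquad \tilde g_k:=X_k\nabla f(x_k)-\mu e.$$

Then $\Delta_k=-\tilde g_k^T\tilde d_k$, and (3) becomes

$$\tilde H_k\tilde d_k+\tilde A_k\lambda_k^+=-\tilde g_k,\qquad\tilde A_k^T\tilde d_k=-c(x_k). \tag{10}$$

The hypotheses are those of [16].

**Assumptions G.** *Algorithm I generates an infinite sequence $\{x_k\}$; in particular, Step 5 always succeeds. There are constants $\theta_{\rm inc},M_A,M_H>0$ for which the following hold.*

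(G1) *The functions $f$, $c$ and their first derivatives are bounded and Lipschitz continuous on an open set containing the segments from $x_k$ to $x_k+\alpha_k^{\max}d_k$, $k\notin\mathcal R_{\rm inc}$.*

(G2) *The sequence $\{x_k\}$ is bounded.*

(G3) *The matrices $H_k$, $k\notin\mathcal R_{\rm inc}$, are bounded.*

(G4) *If $\theta_k\le\theta_{\rm inc}$, then $k\notin\mathcal R_{\rm inc}$.*

(G5) *For $k\notin\mathcal R_{\rm inc}$, the smallest singular value of $\tilde A_k$ is at least $M_A$.*

(G6) *For $k\notin\mathcal R_{\rm inc}$, we have $p^T\tilde H_kp\ge M_H|p|^2$ whenever $\tilde A_k^Tp=0$.*

By (G2) and the continuity of $f$ and $c$, the sequence $\{\theta_k\}$ is bounded and $\{\varphi_k\}$ is bounded below.

For $k\notin\mathcal R_{\rm inc}$, split $\tilde d_k=p_k+q_k$ with $p_k$ in the null space of $\tilde A_k^T$ and $q_k$ in the range of $\tilde A_k$. The criticality measure of [16] is $\chi_k:=|p_k|$, with $\chi_k:=\infty$ for $k\in\mathcal R_{\rm inc}$.

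**Lemma 1** *Under Assumptions G there is a constant $C\ge1$ such that, for all $k\notin\mathcal R_{\rm inc}$ and $\alpha\in(0,\alpha_k^{\max}]$,*

$$|\Delta_k|\le C,\qquad|\lambda_k^+|\le C,\qquad\alpha_k^{\max}\ge1/C, \tag{11a}$$

$$\Delta_k\ge M_H\chi_k^2-C\theta_k, \tag{11b}$$

$$\big|X_k(\nabla f(x_k)+A_k\lambda_k^+)-\mu e\big|\le C(\chi_k+\theta_k), \tag{11c}$$

$$\theta(x_k+\alpha d_k)\le(1-\alpha)\theta_k+C\alpha^2, \tag{11d}$$

$$\varphi(x_k+\alpha d_k)\le\varphi_k-\alpha\Delta_k+C\alpha^2. \tag{11e}$$

**Proof.** By (G1)–(G3), $\tilde g_k$ and $\tilde H_k$ are bounded. The second equation in (10) and (G5) give $q_k=O(\theta_k)$. Multiplying the first by $p_k^T$ and using (G6), we find

$$M_H|p_k|^2\le p_k^T\tilde H_kp_k=-\tilde g_k^Tp_k-p_k^T\tilde H_kq_k.$$

Hence $p_k$ is bounded, and so are $\tilde d_k$, $d_k$ and $\Delta_k$. The right hand side equals $\Delta_k+\tilde g_k^Tq_k-p_k^T\tilde H_kq_k=\Delta_k+O(\theta_k)$, which proves (11b).

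The multipliers are bounded by (10) and (G5). The constraint in (4) reads $\alpha\tilde d_k\ge-\tau e$, so $\alpha_k^{\max}$ is bounded away from zero. This proves (11a). By (10), the vector in (11c) is $-\tilde H_k(p_k+q_k)$, which gives that bound.

Finally, (G1) and the boundedness of $d_k$ yield

$$c(x_k+\alpha d_k)=(1-\alpha)c(x_k)+O(\alpha^2),\qquad f(x_k+\alpha d_k)=f(x_k)+\alpha\nabla f(x_k)^Td_k+O(\alpha^2).$$

The first expansion gives (11d). For (11e), combine the second with the inequality $-\ln(1+s)\le-s+s^2/(1-\tau)$, valid for $s\ge-\tau$, at $s=\alpha\tilde d_k^{(i)}$. □

The next lemma identifies two regions that the filter does not reach.

**Lemma 2** *Under Assumptions G the following hold for every $k$.*

(a) *If $k\in\mathcal A$, then $\theta_k>0$. Moreover, each filter $\mathcal F_k$ lies in a half-plane $\{\theta\ge\Theta_k\}$ with $\Theta_k>0$.*

(b) *$\mathcal F_k\cap Q(\theta_k,\varphi_k)=\emptyset$.*

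**Proof.** (a) Let $\theta_k=0$. Then $k\notin\mathcal R_{\rm inc}$ by (G4). Since $x_k$ is not a KKT point, (11c) gives $\chi_k>0$, and (11b) gives $\Delta_k>0$. Every $\alpha>0$ thus satisfies (5), so $k\notin\mathcal A$ by Remark 1 and Step 4. The second statement follows because $\mathcal F_k$ is the union of $\mathcal F_0$ and finitely many $\mathcal G_l$ with $\theta_l>0$.

(b) A pair in a filter remains in it when either coordinate is increased. Hence the claim holds for $k=0$, and $(\theta_{k+1},\varphi_{k+1})\notin\mathcal F_k$ implies that $\mathcal F_k$ misses $Q(\theta_{k+1},\varphi_{k+1})$. If $k\in\mathcal A$, then $x_{k+1}$ satisfies one of the inequalities in (7), so $\mathcal G_k$ misses this quadrant too. □

### 3.2 Feasibility

**Theorem 1** *Under Assumptions G, $\lim_{k\to\infty}\theta_k=0$.*

**Proof.** If $k\notin\mathcal A$, then (5) and (11a) give $\alpha_k\Delta_k>\delta\theta_k^{s_\theta}\Delta_k^{1-s_\varphi}\ge\delta C^{1-s_\varphi}\theta_k^{s_\theta}$. With $\beta:=\eta\delta C^{1-s_\varphi}$, condition (6) therefore yields

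$$\varphi_{k+1}\le\varphi_k-\beta\theta_k^{s_\theta}\qquad(k\notin\mathcal A). \tag{12}$$

Suppose that $\bar\theta:=\limsup_k\theta_k>0$. Choose $\epsilon$ with $(1-\gamma_\theta)\bar\theta<\epsilon<\bar\theta$, and then $K$ such that $(1-\gamma_\theta)\theta_l<\epsilon$ for all $l\ge K$. The set $S:=\{k\ge K:\theta_k\ge\epsilon\}$ is infinite.

If $j\in S$, $l\in\mathcal A$ and $K\le l<j$, the corner of $\mathcal G_l$ belongs to $\mathcal F_j$ and has first coordinate less than $\theta_j$. By Lemma 2(b), its second coordinate is at least $\varphi_j$:

$$\varphi_j\le\varphi_l-\gamma_\varphi\theta_l. \tag{13}$$

Now let $k<j$ be elements of $S$. If $k\in\mathcal A$, then (13) gives $\varphi_j\le\varphi_k-\gamma_\varphi\epsilon$. If not, let $l$ be the first index after $k$ in $\mathcal A\cup\{j\}$. Then (13) and (12) give $\varphi_j\le\varphi_l\le\varphi_k-\beta\epsilon^{s_\theta}$. Thus $\varphi$ falls by a fixed amount from each element of $S$ to the next, although it is bounded below. □

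### 3.3 Optimality

The line search is analyzed only once. At a nearly feasible iterate with a good descent direction, a free quadrant of width $t$ guarantees a decrease proportional to $t$.

**Lemma 3** *Let Assumptions G hold and let $\epsilon>0$. There are $\bar t,\nu>0$ with the following property. If $k\notin\mathcal R_{\rm inc}$ and $t\in(0,\bar t\,]$ satisfy*

$$\Delta_k\ge\epsilon,\qquad\theta_k\le t,\qquad\mathcal F_k\cap Q(t,\varphi_k)=\emptyset,$$

*then $k\notin\mathcal A$ and $\varphi_{k+1}\le\varphi_k-\nu t$.*

**Proof.** Since $s_\theta>1$, we can choose $\bar t\in(0,1]$ with

$$\bar t\le(1-\eta)\epsilon\qquad\text{and}\qquad\delta\,\bar t^{\,s_\theta-1}<\tau_1\epsilon^{s_\varphi}/C. \tag{14}$$

Every $\alpha\ge\tau_1t/C$ then satisfies (5), because $\alpha\Delta_k^{s_\varphi}\ge\tau_1t\epsilon^{s_\varphi}/C>\delta t^{s_\theta}\ge\delta\theta_k^{s_\theta}$. Also $t/C\le\alpha_k^{\max}$, so for $0<\alpha<t/C$ we obtain from (11d), (11e) and (14) that

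$$\theta(x_k+\alpha d_k)<(1-\alpha)t+\alpha t=t,$$

$$\varphi(x_k+\alpha d_k)<\varphi_k-\alpha\Delta_k+\alpha t\le\varphi_k-\eta\alpha\Delta_k.$$

Such a trial point satisfies the inequality in (6), and its pair lies in $Q(t,\varphi_k)$, hence outside $\mathcal F_k$. So the test is passed for every step size in $[\tau_1t/C,\ t/C)$.

Backtracking starts above this interval and cannot skip it. By Remark 1, it is not abandoned on the way. It therefore ends with some $\alpha_k\ge\tau_1t/C$. This step size satisfies (5), so $k\notin\mathcal A$, and (6) gives the claim with $\nu:=\eta\tau_1\epsilon/C$. □

The global theorem [16, Theorem 2] follows by applying this lemma repeatedly with one value of $t$.

**Theorem 2** *Under Assumptions G,*

$$\lim_{k\to\infty}\theta_k=0\qquad\text{and}\qquad\liminf_{k\to\infty}\chi_k=0. \tag{15}$$

*Every limit point of $\{x_k\}$ is feasible, and some limit point is strictly positive and is a KKT point of (1).*

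**Proof.** The first limit, and with it the feasibility of limit points, is Theorem 1.

Suppose that $\liminf_k\chi_k>0$. By Theorem 1, (G4) and (11b), there are $\epsilon>0$ and $N$ such that $k\notin\mathcal R_{\rm inc}$ and $\Delta_k\ge\epsilon$ for all $k\ge N$. Take $\bar t$ and $\nu$ from Lemma 3, and increase $N$ so that $\theta_k\le\bar t$ for $k\ge N$.

Since $\theta_k\to0$, some $K\ge N$ maximizes $\theta_k$ over $k\ge N$. Put $t:=\theta_K$ if $\theta_K>0$, and $t:=\min\{\bar t,\Theta_K\}$ otherwise. Then $\theta_k\le t$ for all $k\ge K$, and by Lemma 2 the relation

$$\mathcal F_k\cap Q(t,\varphi_k)=\emptyset$$

holds for $k=K$. Whenever it holds for some $k\ge K$, Lemma 3 gives $\mathcal F_{k+1}=\mathcal F_k$ and $\varphi_{k+1}\le\varphi_k-\nu t$, so it holds for $k+1$ as well. Hence $\varphi_k\to-\infty$. This contradiction proves (15).

By (G2) and (11a), there is now a subsequence along which $\chi_k\to0$, $x_k\to x_*\ge0$ and $\lambda_k^+\to\lambda_*$. Passing to the limit in (11c) gives $X_*(\nabla f(x_*)+A(x_*)\lambda_*)=\mu e$. Since $\mu>0$, no component of $x_*$ vanishes. As $c(x_*)=0$, the point $x_*$ satisfies (2). □

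**Remark 2** The intermediate results [16, Lemmas 8 and 10] also follow from Lemma 3. The choice $t=\theta_k$, together with Lemma 2, shows that $\chi_k\to0$ along $\mathcal A$ if $\mathcal A$ is infinite. If $\mathcal A$ is finite, Lemma 2(a) allows one fixed $t$ in all late iterations. Each of these in which $\chi_k$ exceeds a given positive number lowers $\varphi$ by a fixed amount, and by (12) none raises it. In that case $\chi_k\to0$ along the whole sequence.

## 4 Local Convergence

Even very near a solution, the full step may increase both $\theta$ and $\varphi$ and be rejected. This is the Maratos effect. The method of [16] counters it by trying one more point before backtracking.

### 4.1 Second Order Correction Steps

Fix $\theta_{\rm soc}\in(0,\infty]$. From now on, Step 3 includes the following procedure.

**Algorithm SOC**

If $\alpha_k^{\max}=1$, $\theta_k\le\theta_{\rm soc}$, and $x_k+d_k$ has just failed the test, solve

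$$\begin{bmatrix}H_k^{\rm soc}&A_k^{\rm soc}\\(A_k^{\rm soc})^T&0\end{bmatrix}\begin{pmatrix}d_k^{\rm soc}\\ \lambda_k^{\rm soc}\end{pmatrix}=-\begin{pmatrix}g_k^{\rm soc}\\ c(x_k+d_k)+c_k^{\rm soc}\end{pmatrix} \tag{16}$$

and put $y_k:=x_k+d_k+d_k^{\rm soc}$. If $y_k\ge(1-\tau)x_k$ and $y_k$ passes the test at step size $1$, set $x_{k+1}:=y_k$ and $\alpha_k:=1$, and go to Step 4. Otherwise continue backtracking along $d_k$.

The data in (16) are restricted by (L3) below. A typical choice is $H_k^{\rm soc}=H_k$, $A_k^{\rm soc}=A_k$, $g_k^{\rm soc}=0$ and $c_k^{\rm soc}=0$.

Section 3 remains valid for the extended algorithm. Its proofs use only that a point accepted in Step 3 passes the test at step size $\alpha_k$. In Lemma 3, a correction can only end the search earlier, with $\alpha_k=1$.

### 4.2 Local Convergence Analysis

**Assumptions L.** *The sequence $\{x_k\}$ converges to a local solution $x_*>0$ of (1), and the following hold.*

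(L1) *The functions $f$ and $c$ are of class $C^2$ near $x_*$.*

(L2) *The point $x_*$ satisfies (2) with a multiplier $\lambda_*$, and $A_*:=A(x_*)$ has rank $m$. With $\varphi_*:=\varphi(x_*)$ and*

$$\ell(x):=\varphi(x)-\varphi_*+\lambda_*^Tc(x),$$

*the matrix $W:=\nabla^2\ell(x_*)$ is positive definite on the null space of $A_*^T$.*

(L3) *For large $k$ the matrices in (16) have uniformly bounded inverses, and*

$$g_k^{\rm soc}=o(|d_k|),\qquad A_k^{\rm soc}-A_k=O(|d_k|),\qquad c_k^{\rm soc}=o(|d_k|^2). \tag{17}$$

(L4) *$(\nabla^2\ell(x_k)-H_k)d_k=o(|d_k|)$.*

**Remark 3** These are the assumptions of [16], with one point made explicit. There, (L3) asks that $H_k^{\rm soc}$ be uniformly positive definite on the null space of $(A_k^{\rm soc})^T$, and the bound on the inverses is inferred in the proof of [16, Lemma 11]. That inference tacitly takes $H_k^{\rm soc}$ to be bounded. We have stated the resulting bound, which is all that we need.

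Write $u_k:=x_k-x_*$ and $r_k:=|u_k|$. Since the algorithm does not stop, $r_k>0$. By (G4), $d_k$ is defined for all large $k$. Statements about $y_k$ refer to the iterations in which it is computed. As $\ell$ and $\nabla\ell$ vanish at $x_*$, we have for $u\to0$

$$\ell(x_*+u)=\tfrac12u^TWu+o(|u|^2),\qquad\nabla\ell(x_*+u)=Wu+o(|u|). \tag{18}$$

The proof compares two distances in the $(\theta,\varphi)$-plane. The pair of $x_k$ is at least a fixed multiple of $r_k^2$ away from $(0,\varphi_*)$, whereas the pair of $y_k$ is within $o(r_k^2)$ of it. These facts are the content of the next two lemmas.

**Lemma 4** *Under (L1) and (L2) there are $\rho_0,\kappa>0$ such that, for all $x$ near $x_*$,*

$$\varphi(x)-\varphi_*+\rho_0\theta(x)\ge\kappa|x-x_*|^2. \tag{19}$$

**Proof.** The matrix $W+\sigma A_*A_*^T$ is positive definite for some $\sigma>0$ (cf. [4]). Otherwise there would be unit vectors $v_j$ with $v_j^TWv_j+j|A_*^Tv_j|^2\le0$, and a limit point $v$ would satisfy $A_*^Tv=0$ and $v^TWv\le0$, contrary to (L2).

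The function $\ell+\frac\sigma2|c|^2$ has this Hessian at $x_*$, where it vanishes together with its gradient. It is therefore at least $\kappa|x-x_*|^2$ near $x_*$, for some $\kappa>0$. It remains to choose $\rho_0$ so that $\lambda_*^Tc+\frac\sigma2|c|^2\le\rho_0\theta$ near $x_*$. □

**Lemma 5** *Under Assumptions G and L,*

$$x_k+d_k-x_*=o(r_k),\qquad y_k-x_*=o(r_k), \tag{20a}$$

$$\theta(y_k)=o(r_k^2),\qquad\varphi(y_k)-\varphi_*=o(r_k^2). \tag{20b}$$

**Proof.** By (L1) and (L4), $H_kd_k=Wd_k+o(|d_k|)$. Substituting this, (18), and $c(x_k)=A_k^Tu_k+o(r_k)$ into (3) gives

$$\begin{bmatrix}W&A_k\\A_k^T&0\end{bmatrix}\begin{pmatrix}u_k+d_k\\ \lambda_k^+-\lambda_*\end{pmatrix}=o(r_k+|d_k|).$$

The matrix converges to one that is nonsingular by (L2). Thus $u_k+d_k=o(r_k+|d_k|)$. This implies first $d_k=O(r_k)$ and then $u_k+d_k=o(r_k)$.

The second row of (3) gives $c(x_k+d_k)=O(r_k^2)$. Hence $d_k^{\rm soc}=o(r_k)$ by (L3), which completes (20a). By the second row of (16) and by (17),

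$$c(y_k)=-c_k^{\rm soc}+\big(A(x_k+d_k)-A_k^{\rm soc}\big)^Td_k^{\rm soc}+O(|d_k^{\rm soc}|^2)=o(r_k^2).$$

Finally, $\varphi(y_k)-\varphi_*=\ell(y_k)-\lambda_*^Tc(y_k)=o(r_k^2)$ by (18) and (20a). □

As observed in [16], the choice $s_\varphi>2s_\theta$ makes $\theta_k$ negligible whenever the unit step satisfies the switching condition. Condition (6) then follows much as it does for unconstrained Newton-type methods [5].

**Lemma 6** *Let Assumptions G and L hold. For all large $k$ in which $\alpha=1$ satisfies (5), we have $\varphi(y_k)\le\varphi_k-\eta\Delta_k$.*

**Proof.** Since $\Delta_k=O(r_k)$, condition (5) gives $\theta_k=O(r_k^{s_\varphi/s_\theta})=o(r_k^2)$ for these $k$. Using (18), $A_k^Td_k=-c(x_k)$ and $d_k=-u_k+o(r_k)$, we obtain

$$\varphi_k-\varphi_*=\ell(x_k)-\lambda_*^Tc(x_k)=\tfrac12u_k^TWu_k+o(r_k^2),$$

$$\Delta_k=-\nabla\ell(x_k)^Td_k-\lambda_*^Tc(x_k)=u_k^TWu_k+o(r_k^2).$$

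Therefore, by (20b) and (19),

$$\varphi_k-\eta\Delta_k-\varphi(y_k)=(1-2\eta)(\varphi_k-\varphi_*)+o(r_k^2)\ge(1-2\eta)\kappa r_k^2+o(r_k^2).$$

The right hand side is eventually positive because $\eta<\frac12$. □

We can now prove the local theorem [16, Theorem 3].

**Theorem 3** *Let Assumptions G and L hold for Algorithm I with Algorithm SOC. For all large $k$, either $x_{k+1}=x_k+d_k$ or $x_{k+1}=x_k+d_k+d_k^{\rm soc}$. Moreover, $|x_{k+1}-x_*|=o(|x_k-x_*|)$.*

**Proof.** By $x_k\to x_*>0$ and (20a), we can fix $K$ such that, for all $k\ge K$, inequality (19) holds at $x_k$ and

$$\theta_k\le\min\{\theta_{\rm inc},\theta_{\rm soc}\},\qquad\alpha_k^{\max}=1,\qquad y_k\ge(1-\tau)x_k.$$

Since $\alpha_k^{\min}<1$, each such iteration tests $x_k+d_k$ and, if that point fails, tests $y_k$.

Put $\rho:=(\rho_0+\gamma_\varphi)/(1-\gamma_\theta)$. For $l\ge K$ and $(\theta,\varphi)\in\mathcal G_l$, we have by (8) and (19)

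$$\varphi-\varphi_*+\rho\theta\ \ge\ \varphi_l-\varphi_*+\rho_0\theta_l\ \ge\ \kappa r_l^2. \tag{21}$$

By Lemmas 5 and 6 there is $N\ge K$ such that, for all $k\ge N$, Lemma 6 applies and

$$\theta(y_k)<\Theta_K,\qquad\varphi(y_k)-\varphi_*+\rho\theta(y_k)<\kappa r_k^2, \tag{22a}$$

$$|x_k+d_k-x_*|\le r_k,\qquad|y_k-x_*|\le r_k. \tag{22b}$$

Call an index $k\ge N$ a *record* if $r_k\le r_l$ for all $l$ with $K\le l\le k$. A record exists, because $r_k>0$ and $r_k\to0$.

Let $k$ be a record, and suppose that $x_k+d_k$ fails the test. By (22a) and Lemma 2(a), the pair $(\theta(y_k),\varphi(y_k))$ lies outside $\mathcal F_K$. By (22a), (21) and the record property, it also lies outside $\mathcal G_K,\dots,\mathcal G_k$. Hence it is not in $\mathcal F_k$. Since it is not in $\mathcal G_k$, the point $y_k$ satisfies one of the inequalities in (7). If $\alpha=1$ satisfies (5), then $y_k$ satisfies (6) by Lemma 6. So $y_k$ is accepted.

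At every record $k$, then, $x_{k+1}$ equals $x_k+d_k$ or $y_k$. By (22b), $k+1$ is again a record. Thus all large $k$ are records, which proves the first assertion. The second now follows from (20a). □

## 5 Conclusions

We have proved the global and local convergence theorems of [16] from Taylor's theorem, linear algebra and compactness. The global result requires one comparison near the limit superior of the constraint violation and one estimate for the line search. The local result requires the half-plane (21) and the observation that one record is followed by another.

As in [16], the results concern a fixed barrier parameter and a successful restoration phase, and the local theorem presupposes convergence of the iterates. We have not treated the variants sketched in [16, Section 5].
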